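\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{On the Concavity of R\'enyi Entropy Power of General Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Savar\'e and Toscani, and later Guo, Yuan and Gao, gave sufficient conditions for the R\'enyi entropy power $\exp(\frac{\mu}{n}H_q)$ to be concave in time along $\partial_tu=\Delta u^p$ in $\R^n$, when the order $q$ equals $p$. We let $q$ vary independently of $p$ and also prove necessary conditions. We assume $p>\max(0,1-2/n)$ and $q>\max(0,n(1-p)/2)$, and treat all weak solutions of unit mass and finite entropy. For $n=1$ we find all triples $(p,q,\mu)$ for which concavity holds. For every $n$ we find all pairs $(p,q)$ for which $\frac n\mu\exp(\frac\mu nH_q)$ is concave for some real $\mu\ne0$, and we give an admissible exponent by an algebraic formula. This exponent is optimal in every dimension when $q=p$ or $q=p-1$.
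\end{abstract}

\section{Introduction}

For a probability density $u$ on $\R^n$, the \emph{R\'enyi entropy} of order $q>0$ and the \emph{R\'enyi entropy power} with exponent $\mu$ are
\[
H_q(u)=\frac1{1-q}\log\int u^q\,dx,\qquad N_{q,\mu}(u)=\exp\Big(\frac\mu nH_q(u)\Big),
\]
where $H_1(u)=-\int u\log u\,dx$ is Shannon's entropy. We study them along the \emph{nonlinear heat equation}
\begin{equation}\label{pde}
\partial_tu=\Delta u^p\qquad\text{in }\R^n\times(0,\infty).
\end{equation}

Costa \cite{Costa} proved that $N_{1,2}$ is concave in $t$ when $p=1$, and Villani \cite{Villani} gave a short proof. Savar\'e and Toscani \cite{ST} extended this to $q=p$ and $\mu=2+n(p-1)$. Guo, Yuan and Gao \cite{GYG} observed that this argument needs $p\ge1-1/n$. Keeping $q=p$, and assuming that certain boundary terms vanish, they obtained a family of sufficient conditions on $(n,p,\mu)$. For $q\neq p$, the results on entropy powers known to us concern the linear equation. They are due to Wu, Yu and Guo \cite{WYG} for $n=1$, and to Wu and Yu \cite{WY}, building on Sun \cite{Sun}, for general $n$ and $1\le q\le2$.

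In this paper all four parameters are free, subject to the standing assumption
\begin{equation}\label{A}
p>\max\Big(0,1-\frac2n\Big),\qquad q>\max\Big(0,\frac{n(1-p)}2\Big).
\end{equation}
The first inequality ensures conservation of mass. Given the first, the second is needed for $H_q$ to be finite, since for $p<1$ no nonzero solution decays faster than $|x|^{-2/(1-p)}$ \cite{HP}.

To treat all real $\mu$ together, put $S_{q,\mu}=\frac n\mu N_{q,\mu}$ for $\mu\ne0$ and $S_{q,0}=H_q$. We say that the \emph{concavity of R\'enyi entropy power (CREP)} holds for $(n,p,q,\mu)$ if $t\mapsto S_{q,\mu}(u(t))$ is concave on $(0,\infty)$ for every solution of \eqref{pde} that starts from a probability density and has finite $H_q$ for all $t>0$. For $\mu>0$ this is the concavity of $N_{q,\mu}$. For $\mu=n(1-q)$ it is the concavity of the Tsallis entropy.

Under \eqref{A}, Theorem \ref{main} gives the following.
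\begin{itemize}
\item For $n=1$, the CREP holds if and only if $p-1\le q\le p+2$ and
\begin{equation}\label{mu1}
\mu\le1-q+\frac2{9q}\Big(p+2q-1+\sqrt{\tfrac12(q-p+1)(p-q+2)}\Big)^2 .
\end{equation}
\item For every $n$, the CREP holds for some real $\mu$ if and only if an explicit formula $\Phi(n,p,q)$ is true. It then holds for all $\mu$ up to an algebraically defined number $\mu_0\ge n(1-q)$.
\item For every $n$, the number $\mu_0$ is optimal when $q=p$ or $q=p-1$. For example, for $\mu>0$ the Shannon entropy power $N_{1,\mu}$ is concave along all finite-entropy solutions of $\partial_tu=\Delta u^2$ exactly when $\mu\le(2n+4)/3$.
\end{itemize}
For $n\ge2$ and other orders $q$, we do not claim that $\mu_0$ is optimal.

Our sufficient conditions combine the trace and Cauchy--Schwarz inequalities of \cite{Villani,ST} with systematic integration by parts, as developed by J\"ungel and Matthes \cite{JM} and applied to \eqref{pde} by Chainais-Hillairet, J\"ungel and Schuchnigg \cite{CJS}. For necessity we use truncated trial functions, a device used by Laugesen \cite{Lau} for the thin film equation.

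Section 2 reduces the CREP to an integral inequality and derives the constraints. Section 3 states and proves the main theorem and compares it with earlier work. Section 4 says what remains open.

\section{Proof Procedure}

\subsection{Notations}

Throughout, \eqref{A} is assumed. Put
\[
s=2p+q-2,\qquad\alpha=\frac{q-p+1}6,\qquad\beta=\frac{p-q+2}3,\qquad c=\frac{p+2q-1}3 .
\]
Then $2\alpha+\beta=1$. By \eqref{A} we have $c>0$, and also $s>0$ if $n\ge4$. For a smooth positive function $u$, let $f=\log u$ and
\[
\xi=u^{(p-1)/2}\nabla f,\qquad Z=|\xi|^2,\qquad
M=u^{p-1}\Big(\nabla^2f+\frac s3\nabla f\otimes\nabla f\Big),\qquad T=\tr M .
\]
We write $\av g=\int u^qg\,dx$, without normalization. If $u$ is $L$-periodic in each variable, integrals are taken over $C_L=[-L/2,L/2]^n$. Let $\mathcal P_n$ be the set of smooth, positive, nonconstant periodic functions, with any period. Define
\[
Q(u)=\av{(T+\alpha Z)(T+\beta Z)},\qquad
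\mathcal R(u)=\frac{\av1\,Q(u)}{\av Z^2},\qquad
\Lambda=\inf_{u\in\mathcal P_n}\mathcal R(u)\in[-\infty,\infty).
\]

We use the following standard facts on \eqref{pde} for $p>\max(0,1-2/n)$; see \cite{HP,V06,V07}.
\begin{itemize}
\item[(P1)] A nonnegative datum in $L^1(\R^n)$ or $L^\infty(\R^n)$ determines a unique weak solution, bounded at each positive time. Ordered data give ordered solutions.
\item[(P2)] For integrable data on $\R^n$, and for bounded periodic data on a period cell, mass is conserved and the $L^1$ distance between solutions does not increase.
\item[(P3)] Smooth positive periodic data give smooth positive periodic solutions for $t\ge0$.
\end{itemize}

\subsection{The proof procedure}

There are four steps. Step 1 replaces the CREP by an equivalent inequality for smooth periodic functions, so that boundary terms never arise. It is proved in Section \ref{sec-red}.

\begin{lemma}\label{red}
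The CREP holds for $(n,p,q,\mu)$ if and only if $\mu\le n(1-q)+\frac{2n}q\Lambda$.
\end{lemma}

Step 2 derives the constraints on $T$ and $Z$ (Section \ref{sec-con}). Step 3 bounds $\Lambda$ from below by a problem in two real variables (Sections \ref{sec-fin} and \ref{sec-phi}). Step 4 bounds $\Lambda$ from above by trial functions (Section \ref{sec-proof}).

\subsection{The constraints}\label{sec-con}

\begin{lemma}\label{con}
Let $u\in\mathcal P_n$, $\theta\in\R$ and $M_\theta=M-\theta\,\xi\otimes\xi$. Then
\begin{gather}
\av T=-c\av Z,\label{E1}\\
\frac{n-1}n\av{(T-\theta Z)^2}+\Big(\frac s2+3\theta\Big)\av{TZ}
=\Big\langle|M_\theta|^2-\frac1n(\tr M_\theta)^2\Big\rangle\ge0 .\label{E2}
\end{gather}
\end{lemma}

\begin{proof}
Direct differentiation gives
\begin{align*}
\dv(u^{p+q-1}\nabla f)&=u^q(T+cZ),\\
\dv(u^s|\nabla f|^2\nabla f)&=u^q(TZ+2M\xi\cdot\xi),\\
\dv\big(u^s(\Delta f\,\nabla f-\nabla^2f\,\nabla f)\big)&=u^q\Big(T^2-|M|^2+\frac s3(TZ-M\xi\cdot\xi)\Big).
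\end{align*}
Integrating, we get \eqref{E1}, then $\av{M\xi\cdot\xi}=-\frac12\av{TZ}$, and then $\av{|M|^2}=\av{T^2}+\frac s2\av{TZ}$. Hence
\[
\av{|M_\theta|^2}=\av{(T-\theta Z)^2}+\Big(\frac s2+3\theta\Big)\av{TZ}.
\]
Since $\tr M_\theta=T-\theta Z$, this is the identity in \eqref{E2}. The sign follows from the trace inequality.
\end{proof}

\subsection{Proof of Lemma \ref{red}}\label{sec-red}

Let $E(z)=z^q$ if $q\ne1$ and $E(z)=-z\log z$ if $q=1$. We first need a tail estimate.

\begin{lemma}\label{tail}
There is $\kappa=\kappa(n,p,q)>n$ with the following property. Let $u_0\ge0$ be bounded, and either periodic or compactly supported. Let $d(x)$ be the distance from $x$ to its support. Then, for each $t>0$,
\[
u(x,t)+|E(u(x,t))|\le C(1+d(x))^{-\kappa}\quad\text{for a.e. }x,
\]
where $C$ depends only on $n,p,q,t$ and $\|u_0\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{A} we can fix $\gamma$ with $\gamma(1-p)\le2$ and $\gamma\min(q,1)>n$. Since $u\le\|u_0\|_\infty$, it suffices to show $u\le Cd^{-\gamma}$ where $d\ge2$. A compactly supported datum lies below its periodic extensions of arbitrarily large period. So we may assume that $u_0$ is periodic.

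Let $A=\|u_0\|_\infty+1$. For $0<\varepsilon<1$, mollify $u_0$ at scale $\varepsilon$ and add $\varepsilon$. The corresponding solution $u^\varepsilon$ is smooth, and $0<u^\varepsilon<A$. Fix $x_0$ with $R=d(x_0)-1\ge1$. On the ball $|x-x_0|\le R$ put
\[
\rho=1+\frac{R^2-|x-x_0|^2}R,\qquad W=Ae^{\lambda t}\rho^{-\gamma}.
\]
Since $1\le\rho\le2R$, $|\nabla\rho|\le2$ and $\Delta\rho=-2n/R$, we have
\[
\Delta W^p\le C_0W^p\rho^{-2},\qquad C_0=4\gamma p(\gamma p+1+n).
\]
Wherever $W\le A$ we have $W^{p-1}\rho^{-2}\le A^{p-1}$; for $p<1$ this uses $\gamma(1-p)\le2$. Take $\lambda>C_0A^{p-1}$. Then $\partial_tW>\Delta W^p$ wherever $W\le A$.

For small $\varepsilon$ we have $u^\varepsilon<W$ at $t=0$ and on the boundary of the ball. At a first contact point we would have $W<A$ and
$\partial_tW\le\partial_tu^\varepsilon=\Delta(u^\varepsilon)^p\le\Delta W^p$, which is impossible. Thus $u^\varepsilon(x_0,t)\le Ae^{\lambda t}d(x_0)^{-\gamma}$. By (P2), $u^\varepsilon(t)\to u(t)$ a.e. along a sequence $\varepsilon\to0$, and the claim follows.
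\end{proof}

For a function of mass $m>0$, on $\R^n$ or on a period cell, put $H_q(u)=H_q(u/m)$. If $u$ solves \eqref{pde}, so does $m^{-1}u(x,m^{1-p}t)$. Hence the CREP for mass one is equivalent to the CREP for all masses.

\medskip\noindent\emph{Smooth periodic solutions.} For a smooth positive periodic solution we have $\partial_tu=pu(T+\beta Z)$. The first variation of $\av Z=\int u^{p+q-3}|\nabla u|^2$ is $-2u^{q-1}(T+\alpha Z)$. Therefore
\[
H_q'=pq\frac{\av Z}{\av1},\qquad\av1'=pq(1-q)\av Z,\qquad\av Z'=-2pQ(u),
\]
also when $q=1$. It follows that
\begin{equation}\label{second}
S_{q,\mu}''=N_{q,\mu}\Big(H_q''+\frac\mu n(H_q')^2\Big)
=N_{q,\mu}\frac{p^2q^2}{\av1^2}\Big[\Big(\frac\mu n+q-1\Big)\av Z^2-\frac2q\av1Q(u)\Big].
\end{equation}

\noindent\emph{Sufficiency.} Let $\mu\le n(1-q)+\frac{2n}q\Lambda$. By \eqref{second}, $S_{q,\mu}$ is concave along smooth positive periodic solutions. Concavity is preserved by pointwise limits. The approximation $u^\varepsilon$ above therefore extends it to all bounded, nonnegative, nonzero periodic data.

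Let $u_0$ be bounded with compact support. For large $L$, let $u^L$ be the solution starting from its $L$-periodic extension. Then $u^L\ge u$, and conservation of mass gives
\[
\int_{C_L}(u^L-u)=\int_{\R^n\setminus C_L}u\longrightarrow0\qquad(L\to\infty)
\]
at each time. Lemma \ref{tail} bounds $|E(u^L)|$ on $C_L$ by $C(1+|x|)^{-\kappa}$, uniformly in $L$. By dominated convergence, $H_q(u^L(t))\to H_q(u(t))$. So concavity holds for $u$.

For a general density $u_0$, the solutions $u_j$ with data $\min(u_0,j)\mathbf 1_{\{|x|<j\}}$ increase to $u$, by (P1) and (P2). Monotone convergence gives $\int E(u_j(t))\to\int E(u(t))$. When $q=1$ we apply it to $E(z)+(1+\log\|u(t)\|_\infty)z$, which is nonnegative and increasing on $[0,\|u(t)\|_\infty]$. Thus the CREP holds.

\medskip\noindent\emph{Necessity.} Assume the CREP. Let $u$ start from $u_0\in\mathcal P_n$, of period $L$, and let $u_j$ start from $u_0\mathbf 1_{C_{jL}}$. Fix $t>0$. By Lemma \ref{tail}, $u_j(t)$ has finite entropy and
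\[
\int_{\R^n\setminus C_{jL}}\big(u_j+|E(u_j)|\big)\le C\int_0^\infty(j+z)^{n-1}(1+z)^{-\kappa}dz=O(j^{n-1}).
\]
Since $u_j\le u$, conservation of mass gives $\int_{C_{jL}}|u-u_j|=O(j^{n-1})$. On bounded intervals, $|E(a)-E(b)|\le\delta+C_\delta|a-b|$ for every $\delta>0$. Hence $j^{-n}\int_{\R^n}E(u_j)\to\int_{C_L}E(u)$, that is,
\[
H_q(u_j(t))-n\log j\longrightarrow H_q(u(t)).
\]
Adding a constant to $H_q$ does not affect the concavity of $S_{q,\mu}$. So $S_{q,\mu}(u(t))$ is concave. It is smooth up to $t=0$, where \eqref{second} gives $\mu\le n(1-q)+\frac{2n}q\mathcal R(u_0)$. Taking the infimum over $u_0$ completes the proof.\qed

\section{A version of CREP for general orders}

Let $\phi_1$ be the condition $p-1\le q\le p+2$. It means $\alpha,\beta\ge0$, or equivalently $\alpha\beta\ge0$. When it holds, put
\[
r=\sqrt{\alpha\beta},\qquad D_1=ns+2(n+2)r-2(n-1)(\alpha+\beta),\qquad D_2=(n+2)s+3(4-n)r,
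\]
and introduce the conditions
\[
\phi_2:\ D_1\ge0,\qquad\qquad\phi_3:\ D_2<0\ \wedge\ nq\ge(3n-4)(1-p).
\]
Define
\[
\Phi(n,p,q)=\begin{cases}\phi_1,&n=1,\\ \phi_1\wedge(\phi_2\vee\phi_3),&n=2,3,\\ \phi_1\wedge\phi_2,&n\ge4.\end{cases}
\]
Finally, let $F(y,v)=(y+\alpha)(y+\beta)+v$ and
\begin{gather*}
K=\big\{(y,v)\in\R^2:\ v>0,\ \ 4(n-1)^2v\ge3n(4-n)y^2-2n(n-1)sy\big\},\\
\Lambda_0=\inf_{(y,v)\in K}F(y,v)\Big(1+\frac{(y+c)^2}v\Big),\qquad\mu_0=n(1-q)+\frac{2n}q\Lambda_0 .
\end{gather*}

\begin{theorem}\label{main}
Let $n\ge1$, and let $p,q$ satisfy \eqref{A}.
\begin{itemize}
\item[(a)] If $\Phi(n,p,q)$ is true, then $\mu_0\ge n(1-q)$ and the CREP holds for every $\mu\le\mu_0$.
\item[(b)] If $\Phi(n,p,q)$ is false, then the CREP fails for every real $\mu$.
\item[(c)] If $n=1$, the CREP holds if and only if $p-1\le q\le p+2$ and $\mu$ satisfies \eqref{mu1}.
\item[(d)] If $q=p$, the CREP holds if and only if $p\ge1-\frac1n$ and $\mu\le2+n(p-1)$.
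\item[(e)] If $q=p-1$, the CREP holds if and only if $p\ge\frac{5n-2}{3n}$ and $\mu\le np-\frac43(n-1)$.
\end{itemize}
In (c), (d) and (e), the upper bound for $\mu$ equals $\mu_0$ whenever $\Phi$ is true.
\end{theorem}

By (a) and (b), $\Phi$ is necessary and sufficient for the concavity of the Tsallis entropy of order $q$. For $q<1$ it is also necessary and sufficient for the concavity of $N_{q,\mu}$ with some $\mu>0$. The next two subsections contain the algebraic part of the proof, which is completed in Section \ref{sec-proof}.

\subsection{Reduce to a finite problem}\label{sec-fin}

For $u\in\mathcal P_n$ define
\begin{equation}\label{yv}
y=\frac{\av{TZ}}{\av{Z^2}},\qquad v=\frac{\av{(T-yZ)^2}}{\av{Z^2}} .
\end{equation}
Then $Q(u)=\av{Z^2}F(y,v)$, and \eqref{E2} becomes
\begin{equation}\label{G}
G(\theta):=\frac{n-1}n\theta^2+\frac{n+2}ny\theta+\frac{n-1}n(y^2+v)+\frac s2y\ge0\qquad\text{for all }\theta\in\R .
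\end{equation}
Taking the discriminant shows that \eqref{G} is equivalent to the second inequality in the definition of $K$. For $n=1$, both say that $y=0$.

\begin{lemma}\label{lower}
If $F\ge0$ on $K$, then $\Lambda\ge\Lambda_0\ge0$.
\end{lemma}

\begin{proof}
Let $u\in\mathcal P_n$. If $v=0$, then $\dv(u^{s/3-y}\nabla f)=0$. Multiplying by $f$ and integrating would show that $u$ is constant. So $v>0$ and $(y,v)\in K$.

The functions $Z$ and $T-yZ$ are orthogonal in $L^2(u^qdx)$, and $\av{T-yZ}=-(y+c)\av Z$ by \eqref{E1}. Bessel's inequality for the constant function $1$ gives
\[
\av1\ge\frac{\av Z^2}{\av{Z^2}}\Big(1+\frac{(y+c)^2}v\Big).
\]
Multiplying by $Q(u)/\av Z^2\ge0$ gives $\mathcal R(u)\ge\Lambda_0$.
\end{proof}

The next lemma produces closed-form lower bounds for $\Lambda_0$.

\begin{lemma}\label{cert}
Let $h\ge0$ and $\theta\in\R$. If the quadratic form
\[
B(X,Y)=(X+\alpha Y)(X+\beta Y)-h\Big[\frac{n-1}n(X-\theta Y)^2+\Big(\frac s2+3\theta\Big)XY\Big]
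\]
is positive semidefinite, then $F\ge0$ on $K$ and $\Lambda_0\ge B(-c,1)$.
\end{lemma}

\begin{proof}
On $K$ we have $F\ge F-hG(\theta)=B(y,1)+vB(1,0)\ge0$. Since $\sqrt B$ is a seminorm, the Cauchy--Schwarz inequality gives
\[
B(-c,1)\le\Big(\sqrt{B(y,1)}+|y+c|\sqrt{B(1,0)}\Big)^2\le F(y,v)\Big(1+\frac{(y+c)^2}v\Big).\qedhere
\]
\end{proof}

Suppose that $n\ge2$ and that $\phi_1\wedge\phi_2$ holds. Then $n(s+6r)=D_1+2(n-1)(\alpha+\beta+2r)>0$. Take $\theta=r$ and $h=2(\alpha+\beta+2r)/(s+6r)$. This gives $B=\frac{D_1}{n(s+6r)}(X-rY)^2$, so
\begin{equation}\label{closed}
\Lambda\ge\Lambda_0\ge\frac{D_1\,(c+r)^2}{n(s+6r)} .
\end{equation}

\subsection{Compute $\Phi(n,p,q)$}\label{sec-phi}

For $n\ge2$ put $k=\frac{n+2}{2(n-1)}$ and
\[
V(y)=\frac{3n(4-n)y^2-2n(n-1)sy}{4(n-1)^2},\qquad\Pi(y)=F(y,V(y)),\qquad I=\{y<0:V(y)>0\}.
\]
For $y<0$ we have
\begin{equation}\label{Pi}
\frac{\Pi(y)}{|y|}=k^2|y|+\frac{\alpha\beta}{|y|}+\frac{ns}{2(n-1)}-\alpha-\beta .
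\end{equation}

\begin{lemma}\label{phi}
We have $F\ge0$ on $K$ if and only if $\Phi(n,p,q)$ is true. If $n\ge2$ and $\phi_1$ holds, both are equivalent to $\Pi\ge0$ on $I$.
\end{lemma}

\begin{proof}
The set $K$ contains $\{0\}\times(0,\infty)$, and equals it when $n=1$. So $\phi_1$ is always necessary, and it is sufficient when $n=1$. Assume from now on that $n\ge2$ and that $\phi_1$ holds. Then $F\ge0$ on $K$ if and only if
\begin{equation}\label{plus}
(y+\alpha)(y+\beta)+\max(V(y),0)\ge0\qquad\text{for all }y<0 .
\end{equation}
This implies $\Pi\ge0$ on $I$.

Conversely, assume $\Pi\ge0$ on $I$. If $n=4$, or if $n\le3$ and $s\ge0$, then $I=(-\infty,0)$ and \eqref{plus} follows. In the other cases $y_1=\frac{2(n-1)s}{3(4-n)}<0$ is an endpoint of $I$. Thus $\Pi(y_1)=(y_1+\alpha)(y_1+\beta)\ge0$, where
\begin{equation}\label{y1}
y_1+\alpha=\frac{nq-(3n-4)(1-p)}{2(4-n)},\qquad y_1+\beta=\frac{np+(n-2)(q-2)}{4-n}.
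\end{equation}

\emph{Case 1: $n\le3$ and $s<0$.} Here $I=(-\infty,y_1)$. By \eqref{A}, $y_1+\beta>0$: it equals $p$ for $n=2$, and $3p+q-2>(3p-1)/2$ for $n=3$. Hence $y_1+\alpha\ge0$. Both factors in \eqref{plus} are then nonnegative for $y\ge y_1$.

\emph{Case 2: $n\ge5$.} Here $I=(y_1,0)$. By \eqref{A} and $n^2/2\ge3n-4$, we have $y_1+\alpha<0$. Hence $y_1+\beta\le0$. Both factors in \eqref{plus} are then nonpositive for $y\le y_1$.

So \eqref{plus} is equivalent to $\Pi\ge0$ on $I$. It remains to identify this condition with $\Phi$. The function \eqref{Pi} decreases to the left of $y_0=-r/k$ and increases to the right of it. Its infimum is $D_1/(2n-2)$. Thus $\phi_2$ is always sufficient, and it is necessary when $y_0\in\overline I$. This settles $n=4$.

For $n\le3$, we have $y_0\notin\overline I$ exactly when $D_2<0$. Then $s<0$, and the function \eqref{Pi} decreases on $I$. The condition becomes $\Pi(y_1)\ge0$, which by \eqref{y1} and $y_1+\beta>0$ is $\phi_3$.

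For $n\ge5$, assume $\Pi\ge0$ on $I$, and put $\varepsilon=p-1+2/n>0$. The inequality $y_1+\beta\le0$ of Case 2 reads $q-1\ge-n\varepsilon/(n-2)$. Using $r\le\alpha+\beta/4$, we get
\[
\frac43D_2\ge(3n+4)p+(n+4)q-4n\ge2-\frac8n+\frac{2(n+1)(n-4)}{n-2}\,\varepsilon>0 .
\]
This means $y_0>y_1$. Hence $y_0\in\overline I$, and $\phi_2$ holds.
\end{proof}

\subsection{Compare with existing results}

\emph{The case $q=p$.} The conditions of \cite{GYG} describe a subset of $n(1-p)\le\mu\le2+n(p-1)$, and the result of \cite{ST} is the upper endpoint. The quantity estimated in \cite{GYG} is $H_p''+\frac\mu n(H_p')^2$, so for $\mu<0$ its conclusion should be read with our sign convention. Theorem \ref{main}(d) contains all these cases in which the entropy is finite, needs no hypothesis on boundary terms, and adds the converse.

\medskip\noindent\emph{The case $p=n=1$.} It is proved in \cite{WYG} that the CREP holds with $\mu=1+q$ for $0<q<1$, and with $\mu=1$ for $0<q\le\frac32+\sqrt2$. By Theorem \ref{main}(c), the exact condition is
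\[
0<q\le3,\qquad\mu\le\frac{12-2q+4\sqrt{2q(3-q)}}9 .
\]
The right side is concave in $q$ and takes the values $\frac43,2,1$ at $q=0,1,\frac32+\sqrt2$. So it exceeds both earlier exponents, except at the endpoint $\frac32+\sqrt2$. That endpoint is therefore optimal for $\mu=1$.

\medskip\noindent\emph{The case $p=1$, $n\ge2$.} It is proved in \cite{WY} that the CREP holds with $\mu=2(2-q)$ for $1\le q\le2$. Apply Lemma \ref{cert} with $\theta=q/3$ and $h=m/q$. In terms of $X_1=X-qY/3$,
\[
qB=\Big(q-m+\frac mn\Big)X_1^2+\frac q2(2+q-3m)X_1Y+\frac{q^2}2(1-m)Y^2 .
\]
If $n(2-q-m)^2\le8m(1-m)$, then $0\le m\le1$ and this form is positive semidefinite. Also $B(-c,1)=q(q-1)/2+qm/n$, so $\mu_0\ge2m$. Taking the largest such $m$, we obtain the CREP for
\[
\mu\le\frac{2n(2-q)+8+2\sqrt{16+8n(q-1)(2-q)}}{n+8},\qquad\text{provided }n(q-1)(q-2)\le2 .
\]
This bound is strictly larger than $2(2-q)$ for $1<q\le2$, and it also covers orders on both sides of $[1,2]$. The manifold setting of \cite{WY} is not considered here.

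\medskip\noindent\emph{The Tsallis exponent $\mu=n(1-q)$.} By \eqref{second}, this case is the monotonicity of $\av Z$. For $p=1$, Sun \cite{Sun} proved it for $1\le q\le3$ and showed that $3$ is optimal. For smooth periodic solutions and general $p$, sufficient conditions are given in \cite[Theorem 7 and Remark 9]{CJS}. They rest on the last two divergence identities in the proof of Lemma \ref{con}, and the sufficiency of $\Phi$ for $Q\ge0$ is essentially due to that paper. What we add is the converse, the exponents beyond $n(1-q)$, and the passage to weak solutions on $\R^n$.

We do not use the larger set printed in Theorem 8 of the arXiv version of \cite{CJS}, and Theorem \ref{main}(b) shows that it must be reduced. For instance, it contains $n=9$, $p=q=0.88$, where $\av Z$ increases along the Barenblatt solution.

\subsection{Proof of Theorem \ref{main}}\label{sec-proof}

Part (a) follows from Lemmas \ref{red}, \ref{lower} and \ref{phi}. The other parts need trial functions.

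Call $U$ a \emph{profile} if it is smooth, positive and radially decreasing on a ball $|x|<R\le\infty$, tends to $0$ as $|x|\to R$, and satisfies $\av{|M|^2+Z^2}<\infty$. For a profile, integrals are taken over this ball.

\begin{lemma}\label{trunc}
Let $U$ be a profile.
\begin{itemize}
\item[(i)] $U$ satisfies \eqref{E2}. If $Q(U)<0$, then $\Lambda=-\infty$.
\item[(ii)] If $\av1<\infty$, then $U$ satisfies \eqref{E1} and $\Lambda\le\mathcal R(U)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ with $\chi(z)=0$ for $z\le0$ and $\chi(z)=z$ for $z\ge1$. Let $f=\log U$. For large $j$, let $R_j$ be the radius of the ball $\{f>-j\}$. Put $U_j=\exp(-j+\chi(f+j))$ on this ball and $U_j=e^{-j}$ elsewhere. For any $L\ge4R_j$, the restriction of $U_j$ to $C_L$ extends to an element of $\mathcal P_n$.

Inside the ball we have $U_j^q\le CU^q$, $Z_j\le CZ$ and $|M_j|\le C(|M|+Z)$, with $C$ independent of $j$. Outside it, $Z_j$ and $M_j$ vanish. By dominated convergence, $Q(U_j)\to Q(U)$ and \eqref{E2} passes to the limit.

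If $Q(U)<0$, fix $j$ with $Q(U_j)<0$ and let $L\to\infty$. Then $\av1\to\infty$, while $Q(U_j)$ and $\av Z$ do not change. This proves (i).

For (ii), take $L=4R_j$. Since $e^{-qj}\mathbf 1_{\{f>-j\}}\le U^q$, dominated convergence gives $e^{-qj}R_j^n\to0$. So the constant part of $U_j$ contributes nothing to $\av1$ in the limit. Also $\av{Z+|M|}<\infty$ for $U$, by the Cauchy--Schwarz inequality. Hence $\av1$, $\av Z$ and $\av T$ converge, and (ii) follows.
\end{proof}

\noindent\textbf{Proof of (c).} Let $n=1$, $\theta>0$ and $b=s/3-\theta$. Let $f$ be the maximal solution of
\[
f''+b(f')^2=-e^{(1-p)f},\qquad f(0)=f'(0)=0 .
\]
It is even and is defined on an interval $(-R,R)$. It strictly decreases on $(0,R)$, since $(e^{bf}f')'<0$. The function $U=e^f$ satisfies
\begin{equation}\label{ode}
T-\theta Z=-1 .
\end{equation}
On $(0,R)$ use $w=-f$ as the variable. Since $2b-(p-1)=c-2\theta$, we find
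\[
\frac{dZ}{dw}=2+(c-2\theta)Z,\qquad\text{so}\qquad Z=2\int_0^we^{(c-2\theta)z}dz .
\]
Thus $f'$ stays bounded and away from zero while $w$ lies in a compact subset of $(0,\infty)$. It follows that $w\to\infty$ as $x\to R$. Moreover
\[
\av{1+Z^2}=2\int_0^\infty e^{-3cw/2}\big(Z^{-1/2}+Z^{3/2}\big)dw<\infty,
\]
because $Z$ is increasing, $Z\sim2w$ at $0$, and $Z=O(e^{c'w})$ for some $c'<c$. By \eqref{ode}, $U$ is a profile with $\av1<\infty$.

For $n=1$, the identities \eqref{E2} say that $\av{TZ}=0$. Integrate \eqref{ode} against $1$, $Z$ and $T$, and use \eqref{E1}. This gives
\[
\av1=(c+\theta)\av Z,\qquad\theta\av{Z^2}=\av Z,\qquad\av{T^2}=c\av Z .
\]
Hence
\begin{equation}\label{R1}
\Lambda\le\mathcal R(U)=(c+\theta)\Big(c+\frac{\alpha\beta}\theta\Big)\qquad\text{for every }\theta>0 .
\end{equation}
If $\alpha\beta<0$, letting $\theta\to0$ gives $\Lambda=-\infty$. If $\alpha\beta\ge0$, the infimum of the right side of \eqref{R1} is $(c+r)^2$. On the other hand,
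\[
\Lambda\ge\Lambda_0=\inf_{v>0}(\alpha\beta+v)\Big(1+\frac{c^2}v\Big)=(c+r)^2 .
\]
So $\Lambda=\Lambda_0=(c+r)^2$, and Lemma \ref{red} gives \eqref{mu1}.

\medskip\noindent\textbf{Proof of (b).} We must show $\Lambda=-\infty$. A periodic function of one variable has the same value of $\mathcal R$ in every dimension. So the proof of (c) covers the case where $\phi_1$ fails. Assume now that $n\ge2$ and that $\phi_1$ holds.

For $\theta>0$, put $b=s/3-\theta$ and $\rho=1-b|x|^2/2$. On $\{\rho>0\}$ let
\[
U_\theta=\rho^{1/b}\quad(b\ne0),\qquad U_\theta=e^{-|x|^2/2}\quad(b=0).
\]
Then $\nabla f=-x/\rho$ and $\nabla^2f+b\nabla f\otimes\nabla f=-\mathrm{Id}/\rho$. Since $p-1-b=\theta-2\alpha$, we obtain
\begin{equation}\label{scalar}
M_\theta=-U_\theta^{\,\theta-2\alpha}\,\mathrm{Id}.
\end{equation}

We claim that $U_\theta$ is a profile whenever $-\theta/k\in I$, that is, whenever
\begin{equation}\label{adm}
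(n+2)s+3(4-n)\theta>0 .
\end{equation}
Indeed, $U_\theta^q(|M|^2+Z^2)\le CU_\theta^s(\rho^{-2}+|x|^4\rho^{-4})$. For $b>0$ this is integrable because $s/b>3$. For $b=0$ it is integrable because $s=3\theta>0$. For $b<0$ it is $O(|x|^{2s/b-4})$ at infinity, and $2s/b-4<-n$ is exactly \eqref{adm}.

Define $y,v$ for $U_\theta$ by \eqref{yv}. By Lemma \ref{trunc}(i), the quadratic polynomial $G$ in \eqref{G} is nonnegative. By \eqref{scalar}, it vanishes at $\theta$. So $\theta$ is a double root, which gives $y=-\theta/k$ and $v=V(y)$. Therefore
\begin{equation}\label{QU}
Q(U_\theta)=\av{Z^2}\,\Pi(-\theta/k).
\end{equation}
If $\Phi$ is false, Lemma \ref{phi} provides $y\in I$ with $\Pi(y)<0$. For $\theta=-ky$ we get $Q(U_\theta)<0$, and Lemma \ref{trunc}(i) gives $\Lambda=-\infty$.

\medskip\noindent\textbf{Proof of (d) and (e).} For $n=1$ these are special cases of (c), so let $n\ge2$. Put $m_i=\int U_\theta^{\,q+i(\theta-2\alpha)}dx$ for $i=0,1,2$. Suppose that \eqref{adm} holds and $m_0<\infty$. By \eqref{scalar}, \eqref{E1} and \eqref{E2},
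\[
\av1=m_0,\qquad(c+\theta)\av Z=nm_1,\qquad-(s+6\theta)\av{TZ}=2n(n-1)m_2 .
\]
By \eqref{QU}, $Q(U_\theta)=-\av{TZ}\,\Pi(y)/|y|$ with $y=-\theta/k$. Hence
\begin{equation}\label{upper}
\Lambda\le\mathcal R(U_\theta)=\frac{m_0m_2}{m_1^2}\cdot\frac{(c+\theta)^2}{n(s+6\theta)}\cdot\frac{2(n-1)\Pi(y)}{|y|}.
\end{equation}
By \eqref{Pi}, the last factor tends to $D_1$ as $\theta\downarrow r$. It equals $D_1$ at $\theta=r$ if $r>0$.

Let $q=p$. Then $r=2\alpha=1/3$, $c+r=p$, $s+6r=3p$ and $D_1=3(np-n+1)$. Also $D_2=3((n+2)p-n)>0$ by \eqref{A}. So $\Phi$ is the condition $p\ge1-1/n$, and $\theta=r$ satisfies \eqref{adm}. For this $\theta$ we have $m_0=m_1=m_2$, and they are finite since $n^2m_2=\av{(T-\theta Z)^2}$. When $\Phi$ holds, \eqref{closed} and \eqref{upper} give
\[
\Lambda=\Lambda_0=\frac{p(np-n+1)}n,\qquad\mu_0=2+n(p-1).
\]

Let $q=p-1$. Then $r=\alpha=0$, $c=q$, $s=3q$, $D_1=3nq-2(n-1)$ and $D_2>0$. So $\Phi$ is the condition $p\ge(5n-2)/(3n)$, and \eqref{adm} holds for small $\theta>0$. As $\theta\downarrow0$ we have $b\to q>0$. The functions $U_\theta\le1$ then have uniformly bounded supports, and $m_0,m_1,m_2$ tend to the same positive limit. When $\Phi$ holds, \eqref{closed} and \eqref{upper} give
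\[
\Lambda=\Lambda_0=\frac{qD_1}{3n},\qquad\mu_0=np-\frac43(n-1).
\]
Lemma \ref{red} and part (b) now give (d) and (e).\qed

\section{Conclusion}

Under \eqref{A}, the CREP for weak solutions on $\R^n$ is equivalent to an inequality for smooth periodic functions. Three integrations by parts bound its best constant from below by a problem in two real variables. Trial functions show that this problem detects exactly when some exponent $\mu$ is admissible. They also show that it gives the best exponent when $n=1$, when $q=p$, and when $q=p-1$.

For $n\ge2$ and the other orders satisfying $\Phi$, we have not determined the best exponent. It is at least $\mu_0$, and \eqref{R1} and \eqref{upper} bound it from above through Lemma \ref{red}.

\end{document}
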